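# A sharp threshold for online learning in Linearly Solvable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when online learning is possible in linearly solvable Markov decision processes on general state spaces. The learner chooses the transition probabilities of a Markov chain and pays their relative entropy from a known passive dynamics. It also pays state costs in $[0,\beta]$ that an oblivious adversary may change in every round. We show that every ergodic passive dynamics with transition densities has a critical value $\beta_c\in[0,\infty]$, given by the exponential tail of its return times. For $\beta<\beta_c$, the minimax regret against all stationary policies is $\Theta(\log T)$. For $\beta>\beta_c$, no algorithm has sublinear regret. The costs need only be measurable, and the comparator need not mix. The result covers queues and nonlinear systems with Gaussian noise, for which we compute $\beta_c$. Earlier guarantees, the best of order $\log^2T$, were confined to finite state spaces and quickly mixing comparators.

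## 1. Introduction

We study a learner that steers a Markov chain for $T$ rounds while an adversary changes the costs of the states. Its *regret* is the amount by which its total cost exceeds that of the best stationary policy in hindsight. In finite Markov decision processes (MDPs), regret of order $\sqrt T$ is attainable when all policies mix quickly (Even-Dar et al., 2009; Neu et al., 2014), and in some cases without mixing (Chandrasekaran and Tewari, 2021). Polylogarithmic regret is known for linear systems with quadratic or strongly convex costs, against linear or affine policies (Abbasi-Yadkori et al., 2014; Agarwal et al., 2019; Foster and Simchowitz, 2020). Bounds for richer policy classes pay for the complexity of the class (Bhatia and Sridharan, 2020; Xu, 2026).

Our subject is the class of *linearly solvable MDPs* (LMDPs) of Todorov (2006), the discrete-time form of path integral control (Kappen, 2005). Guan et al. (2014) introduced the online problem and proved a regret bound of order $T^{3/4+\epsilon}$ for finite state spaces. They left continuous state spaces for future work. Neu and Gómez (2017) obtained order $\log^2T$ by following the leader. They conjectured that $\log T$ is attainable, and asked what exactly in the structure of an LMDP makes it learnable.

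We answer this question with a threshold theorem. Keeping the chain away from the bulk of its state space has a least control cost per round, which we call $\beta_c$. Doing so saves at most $\beta$ per round in state costs.

- If $\beta<\beta_c$, long excursions do not pay. The minimax regret is then $\Theta(\log T)$, even though the costs and the competing policies are arbitrary measurable functions of the state.
- If $\beta>\beta_c$, the adversary can reward remote sets that are expensive to enter. The learner must then gamble on how long the reward will last, and it suffers linear regret.

Fast mixing of the passive dynamics does not rule out the second case.

The upper bound is new for finite LMDPs as well. Guan et al. (2014) explicitly restrict the comparator to mix quickly. Neu and Gómez (2017) use such a restriction implicitly, in the first lemma of their Section 5.2. We show in Section 3 that, without it, following the leader has linear regret on two states. Our algorithm attains the conjectured rate against every stationary policy.

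Spectral gaps for Feynman–Kac operators under drift conditions are well studied (Kontoyiannis and Meyn, 2003, 2005; Whiteley, 2013; Ferré et al., 2018). Costs smaller than a drift rate are a familiar sufficient condition in risk-sensitive control (Biswas and Pradhan, 2021). The quantity $\beta_c$ is a relative of the essential spectral radius (Wu, 2004) and of strong positive recurrence (Sarig, 2001). Our Lemma 1 belongs to this tradition. To our knowledge, neither side of the threshold for regret was known.

Section 2 defines $\beta_c$ and solves the Bellman equations below it. Section 3 states the learning problem, and Section 4 gives the algorithm and the theorem. The proof is in Section 5 and the appendix. Section 6 lists what remains open.

**Notation.** The state space $\mathcal X$ is standard Borel. All sets and functions are measurable, and densities of kernels are chosen jointly measurable. We write $\langle\mu,h\rangle=\int h\,d\mu$, $\|\mu\|_1=|\mu|(\mathcal X)$ and $Ph(x)=\int h(y)P(dy|x)$. Relative entropy is $D(\cdot\|\cdot)$. For a sequence of kernels, $Q_{s,t}=Q_s\cdots Q_{t-1}$. For a sequence of numbers and a set $B$ of rounds, $a(B)=\sum_{t\in B}a_t$. The constants $C<\infty$ and $\rho<1$ may change between occurrences. They never depend on $T$, the costs or the comparator.

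## 2. Background on linearly solvable MDPs

An LMDP has an initial state $x_1$ and a Markov kernel $P$, the *passive dynamics*. A *policy* is a kernel $Q$ with $Q(\cdot|x)\ll P(\cdot|x)$ for all $x$. Using it at $x$ incurs the *control cost* $D(Q(\cdot|x)\|P(\cdot|x))$. We make two assumptions throughout.

**Assumption 1.** $P$ has an invariant distribution $\pi$, and $\|P^n(\cdot|x)-\pi\|_1\to0$ for every $x$.

**Assumption 2.** $P(\cdot|x)\ll\pi$ for every $x$.

Both hold for every irreducible, aperiodic, positive recurrent chain on a countable space. No rate of convergence is assumed.

### 2.1 The critical cost range

Call a set $K$ *tight* if
$$\sup\{P(A|x):x\in K,\ \pi(A)\le\epsilon\}\to0\quad\text{as }\epsilon\to0.$$
By Assumption 2 and Egorov's theorem, every distribution has tight sets of measure arbitrarily close to one. The convergence in Assumption 1 is uniform on tight sets, because $\|P^{n+1}(\cdot|x)-\pi\|_1\le\int\|P^n(\cdot|y)-\pi\|_1P(dy|x)$.

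Let $\sigma_K\ge1$ be the number of steps until the passive chain next visits $K$. The *critical cost range* is
$$\beta_c=\sup\Big\{b>0:\ \sup_{x\in K}\mathbb E_x\,e^{b\sigma_K}<\infty\ \text{ for some tight }K\ni x_1\Big\},$$
with $\sup\emptyset=0$. Here are four examples.

1. *Finite chains.* Taking $K=\mathcal X$ gives $\beta_c=\infty$.

2. *Lazy resampling.* Let $\mathcal X=\mathbb N$ and $P(\cdot|x)=r\delta_x+(1-r)\pi$, where $0<r<1$ and $\pi$ has full support. The tight sets are the finite sets. The probability of staying outside $K$ for one more step lies between $r$ and $r+\pi(K^c)$. Hence $\beta_c=\log(1/r)$.

3. *A queue.* Let the chain move up with probability $p<1/2$, and otherwise move down or stay at zero. The tight sets are again finite. The first-passage law of the random walk gives $\beta_c=-\log\big(2\sqrt{p(1-p)}\big)$.

4. *Nonlinear systems.* Let $X_{t+1}=F(X_t)+\mathcal N(0,s^2I)$ in $\mathbb R^d$, where $F$ is locally bounded and $|x|-|F(x)|\to v\in(0,\infty]$ as $|x|\to\infty$. Then $\beta_c=v^2/(2s^2)$. Balls are tight, and the Lyapunov functions $e^{u|x|}$ give the lower bound. When $v<\infty$, tight sets are bounded. An outward push of size $v+\epsilon$ lets the chain escape with positive probability, and its log-likelihood ratio grows at rate $(v+\epsilon)^2/(2s^2)$. This gives the upper bound.

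### 2.2 The Bellman equations

Suppose that $\beta<\beta_c$. Fix $\beta<\beta'<b$ and a tight set $K\ni x_1$ with $\sup_K\mathbb E_xe^{b\sigma_K}<\infty$. Put $\iota=(\beta'-\beta)/2$ and $\alpha=\beta'/b<1$. Let $V=1$ on $K$ and $V(x)=\mathbb E_xe^{b\sigma_K}$ elsewhere. Then
$$PV=e^{-b}V\ \text{ off }K,\qquad PV\le C\ \text{ on }K.\tag{1}$$
We restrict the chain to the absorbing set $\{V<\infty\}$. Since $P^nV(x_1)$ is bounded, $\langle\pi,V\rangle<\infty$. Integrating (1) against $\pi$ then shows that $\pi(K)>0$.

A *forecast* is a sequence $g=(g_t)_{t\in\mathbb Z}$ of functions from $\mathcal X$ to $[-\iota,\beta+\iota]$. We write $\|g\|=\sup_t\|g_t\|_\infty$ and identify a single function with a forecast that is constant in time. The Bellman equations for $g$ are linear in the exponentiated value functions $z_t$:
$$z_t=e^{\lambda_t-g_t}Pz_{t+1},\qquad\langle\pi,z_t\rangle=1,\qquad Q^g_t(dy|x)=\frac{P(dy|x)z_{t+1}(y)}{Pz_{t+1}(x)}.\tag{2}$$
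Integrating against $\pi$ shows that $\inf g_t\le\lambda_t\le\sup g_t$, so $|\lambda_t-g_t|\le\beta'$. Under $Q^g$, the law of $(X_s,\dots,X_t)$ given $X_s$ has density
$$\frac{z_t(X_t)}{z_s(X_s)}\exp\sum_{i=s}^{t-1}\big(\lambda_i-g_i(X_i)\big)\tag{3}$$
with respect to the passive law. The next lemma is proved in Appendix A.1.

**Lemma 1.** Every forecast $g$ has a solution $(z^g_t,\lambda^g_t)$ of (2) and distributions $\mu^g_t$ with $\mu^g_tQ^g_t=\mu^g_{t+1}$. These inherit any period of $g$ and satisfy the following, uniformly in $g$.

(a) $V^{-\alpha}/C\le z_t\le CV^\alpha$. The functions $U_t=V/z_t$ satisfy $Q^g_tU_{t+1}\le e^{\beta'-b}U_t$ off $K$ and $Q^g_tU_{t+1}\le C$ on $K$. Also $\langle\mu_t,U_t\rangle\le C$.

(b) $\|Q^g_{s,t}(\cdot|x)-\mu^g_t\|_1\le C\rho^{t-s}$ for $x\in K$.

(c) $|\lambda^g_t-\lambda^{g'}_t|+\sup_K|\log z^g_t-\log z^{g'}_t|\le C\sum_{j\ge0}\rho^j\|g_{t+j}-g'_{t+j}\|_\infty$.

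(d) If $g$ and $g'$ agree outside a set $A$ of states, then $\sup_t|\lambda^g_t-\lambda^{g'}_t|$ tends to zero uniformly as $\pi(A)\to0$.

## 3. Online learning in linearly solvable MDPs

The adversary fixes functions $c_1,\dots,c_T:\mathcal X\to[0,\beta]$ in advance. The learner knows $P$, $\beta$ and $T$, and starts at $X_1=x_1$. Round $t$ has three steps.

1. The learner chooses a policy $Q_t$, using its past observations and possibly randomization.
2. It moves to $X_{t+1}\sim Q_t(\cdot|X_t)$ and pays $c_t(X_t)+D(Q_t(\cdot|X_t)\|P(\cdot|X_t))$.
3. It observes the function $c_t$.

Let $\mathcal L_T(Q)$ be the expected total cost of using the policy $Q$ in every round, starting from $x_1$. The regret is the learner's expected total cost minus $\inf_Q\mathcal L_T(Q)$. The *minimax regret* $R^*_T$ is the infimum over learners of the worst-case regret. We set $c_t=0$ for $t\notin[1,T]$.

A stationary policy can exploit the order of the costs. Let $\mathcal X=\{0,1\}$ and $x_1=1$, and let $P$ change state with probability $0.7$. Take $c_t(x)=\mathbf 1\{x\not\equiv t\bmod2\}$. The policy that always changes state pays $\log(10/7)<0.36$ per round. The average of the past costs tends to the constant $1/2$, so the policies chosen by following the leader tend to $P$. They pay $1/2$ per round in the limit, and the regret is linear.

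We will also use an *idealized problem*, in which the learner announces a forecast $g$ and pays
$$\tilde\ell_t(g)=\lambda^g_t+\langle\mu^g_t,c_t-g_t\rangle.$$
The *charged loss* of a sequence of forecasts $g^{(1)},g^{(2)},\dots$ in round $t$ is
$$\tilde\ell_t(g^{(t)})+C_*\|g^{(t+1)}-g^{(t)}\|,$$
where $C_*$ is the constant of Lemma 2 below.

## 4. Algorithm and main result

The algorithm combines two advisors, each of which follows the leader. Time is divided into *frames*, each made of $w$ periods of $L$ rounds. Consecutive frames form *blocks* of $W=\Theta(\log T)$ rounds. For a block $B$, let $\bar c_B$ be its average cost function, and put $\lambda_B=\lambda^{\bar c_B}$ and $\mu_B=\mu^{\bar c_B}$. Blocks are grouped into *epochs*. An epoch that begins with block $B_0$ ends with the first block $B$ for which $\|\mu_B-\mu_{B_0}\|_1>\epsilon_1$.

- The *periodic advisor* proposes the $L$-periodic forecast obtained by averaging the completed periods of the current frame.
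- The *stationary advisor* proposes the average of the cost functions seen since its last restart. It restarts after the first block of each epoch.

Empty averages are zero. Let $e_t$ and $f_t$ be the charged losses of the periodic and the stationary advisor. Both are bounded and known after round $t$. The constants $L,w,\epsilon_1,\epsilon,\eta$ depend only on $(P,x_1,\beta)$ and are fixed in Section 5.

> **Algorithm 1.** For $t=1,\dots,T$:
>
> 1. Define $q_t$ by $\frac{q_t}{1-q_t}=\frac1T\exp\big(-\eta\sum_s(e_s+\epsilon/2-f_s)\big)$, where $s$ runs over the earlier rounds of the current block.
> 2. Select the periodic advisor with probability $q_t$ and the stationary advisor otherwise. Couple the selection with the previous one so that it changes with probability $|q_t-q_{t-1}|$. Let $g^{(t)}$ be the selected proposal.
> 3. If $X_t\in K$, set $h^{(t)}=g^{(t)}$. Otherwise set $h^{(t)}=h^{(t-1)}$.
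> 4. Draw $X_{t+1}\sim Q^{h^{(t)}}_t(\cdot|X_t)$ and observe $c_t$.

Step 1 protects a default advisor, as in Even-Dar et al. (2008) and Sani et al. (2014). Step 2 is lazy sampling in the spirit of Kalai and Vempala (2005). Step 3 holds the forecast fixed during each excursion from $K$, which keeps the controlled chain stable.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that $\pi$ is not a point mass.

(i) If $0<\beta<\beta_c$, then $R^*_T=\Theta(\log T)$, and Algorithm 1 attains this rate.

(ii) If $\beta>\beta_c$, then $\limsup_{T\to\infty}R^*_T/T>0$.

For instance, the lazy resampling chain has Dobrushin coefficient $r$ and reaches every state in one step. With costs in $[0,1]$, its regret is logarithmic for $r<1/e$ and is not sublinear for $r>1/e$. Also, Lemma 1(b) with $g=0$ shows that $\beta_c>0$ forces geometric convergence of $P^n(\cdot|x_1)$. A passive dynamics that converges more slowly is therefore unlearnable for every $\beta>0$.

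## 5. Analysis

We assume $\beta<\beta_c$ until Section 5.3. The first lemma reduces the learner's cost to the idealized problem. It is proved in Appendix A.2.

**Lemma 2.** There is a constant $C_*$ such that, for every deterministic sequence of forecasts, the expected cost of Steps 3 and 4 is at most the total charged loss plus $C$. Moreover, $\|\mu^g_t-\mu^{g'}_t\|_1\le C\|g-g'\|$ for all forecasts $g,g'$.

The selections in Step 2 do not depend on the states. Hence Algorithm 1 has expected cost at most $C+\sum_tl_t$, where
$$l_t=q_te_t+(1-q_t)f_t+C_*\beta|q_{t+1}-q_t|.$$

We compare both the learner and the comparator with an intermediate benchmark. A *steady state* is a distribution $\mu$ and a number $\bar k$ such that
$$\bar k+\langle\mu,g\rangle\ge\lambda^g\quad\text{for every forecast $g$ that is constant in time.}\tag{4}$$
Its cost in round $t$ is $y_t=\bar k+\langle\mu,c_t\rangle\ge0$. Let $\hat c_t$ be the average of $c_s$ over the rounds $s\equiv t\pmod L$ in the frame of $t$, and put $a_t=\lambda^{\hat c}_t\in[0,\beta]$. For $\kappa>0$, define
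$$\mathcal B_\kappa(\mu,\bar k)=\sum_B\min\{y(B),\ a(B)+\kappa W\},$$
where $B$ runs over the complete blocks. In each block, this benchmark either uses one fixed steady state or uses the best periodic behavior for a surcharge of $\kappa$ per round.

### 5.1 Regret in the idealized problem

Let $g$ and $g'$ be $L$-periodic. Average $D(Q^g_t(\cdot|x)\|Q^{g'}_t(\cdot|x))$ over $x\sim\mu^g_t$ and sum over one period. The $\log z$ terms in (3) are integrable by Lemma 1(a), and they cancel. The result is the left side of
$$\sum_{t=1}^L\big(\lambda^g_t+\langle\mu^g_t,g'_t-g_t\rangle-\lambda^{g'}_t\big)\ge0.\tag{5}$$
This holds for every period, including $L=1$. The next lemma is the be-the-leader argument used by Neu and Gómez (2017).

**Lemma 3.** Consider consecutive periods of length $L$. Let $\bar g_i$ be the periodic average of the costs in the first $i$ periods. Let $\Lambda_i$ be the least idealized loss of an $L$-periodic forecast on these periods. Then $\Lambda_i$ is attained by $\bar g_i$ and equals the sum of $\lambda^{\bar g_i}_t$ over them. Proposing $\bar g_{i-1}$ in period $i$ has charged loss at most $\Lambda_i-\Lambda_{i-1}+CL/i$.

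**Proof.** The first claim is (5) with $g'=\bar g_i$. It implies that the idealized loss of $\bar g_i$ in period $i$ is at most $\Lambda_i-\Lambda_{i-1}$. Finally, $\|\bar g_i-\bar g_{i-1}\|\le\beta/i$, and $\tilde\ell_t$ is Lipschitz by Lemmas 1(c) and 2. ∎

**Lemma 4.** Given $\epsilon>0$, let $w$ be large and $\eta$ small, and then let $W/\log T$ be large. Every complete block satisfies
$$l(B)\le f(B)+\frac1{\eta T},\qquad l(B)\le\min\{a(B),W\lambda_B\}+2\epsilon W.$$

**Proof.** Put $r_t=e_t+\epsilon/2-f_t$. Then
$$m_t:=-\eta^{-1}\log(1-q_t+q_te^{-\eta r_t})\ge q_t(r_t-C\eta).$$
One update changes $q_t$ by at most $C\eta q_t$. The reset at the end of a block at most doubles the total movement. For small $\eta$, the handicap $\epsilon/2$ absorbs both errors, so
$$l(B)-f(B)\le m(B)=-\frac1\eta\log\frac{T+e^{-\eta r(B)}}{T+1}\le\min\Big\{\frac1{\eta T},\ r(B)+\frac{\log(T+1)}\eta\Big\}.$$
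This proves the first bound, and gives $l(B)\le e(B)+\epsilon W$.

Consider a frame $F\subseteq B$ with periodic average $\bar g$. Lemma 3 gives $e(F)\le\sum_{t\in F}\lambda^{\bar g}_t+CL(1+\log w)$, including the final restart. The sum is at most $a(F)+C$ by Lemma 1(c), since $\bar g=\hat c$ on $F$. It is also at most $\sum_{t\in F}\tilde\ell_t(\bar c_B)$, and these quantities add up to $W\lambda_B$ over the block. So $e(B)\le\min\{a(B),W\lambda_B\}+\epsilon W$ for large $w$. ∎

**Lemma 5.** For all $\kappa>0$ and $L$, the remaining parameters can be chosen so that $\sum_tl_t\le\mathcal B_\kappa(\mu,\bar k)+C\log T$ for every steady state.

**Proof.** Put $\Delta_B=y(B)/W-\lambda_B\ge0$. For $\|h\|_\infty\le\iota$, inequality (5) and Lemma 2 give
$$\lambda^{\bar c_B+h}\ge\lambda_B+\langle\mu^{\bar c_B+h},h\rangle\ge\lambda_B+\langle\mu_B,h\rangle-C\|h\|_\infty^2.$$
Combining this with (4) and optimizing over $h$ gives a constant $\zeta>0$ such that
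$$\Delta_B\ge\zeta\|\mu-\mu_B\|_1^2.\tag{6}$$
Set $\epsilon_1=\kappa/(8\beta)$. Choose $\epsilon$ so that $5\epsilon\le\min\{\zeta\epsilon_1^2/4,\kappa\}$ and $2\epsilon+\beta\sqrt{2\epsilon/\zeta}\le\kappa/4$.

Let $\Gamma_B=\min\{y(B),a(B)+\kappa W\}-l(B)$ be the learner's advantage in block $B$. By Lemma 4,
$$\Gamma_B\ge W(\min\{\Delta_B,\kappa\}-2\epsilon).\tag{7}$$
In a completed epoch, the first or the last block has $\|\mu-\mu_B\|_1\ge\epsilon_1/2$. By (6) and (7), these two blocks have total advantage at least $\epsilon W$.

Call the other blocks of the epoch *inner*. We claim that their total advantage is at least $-C\log T$, with $C$ independent of $W$. If all of them have $\Delta_B\ge2\epsilon$, this follows from (7). Otherwise some inner block $B'$ has $\Delta_{B'}<2\epsilon$. Every inner block then has $\|\mu-\mu_B\|_1\le2\epsilon_1+\sqrt{2\epsilon/\zeta}$, and (5) gives
$$\Delta_B\le\Delta_{B'}+\langle\mu-\mu_B,\bar c_B-\bar c_{B'}\rangle\le\kappa/2.$$

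Apply Lemma 3 with period one to the inner rounds, and let $f^*(B)$ be the increase of $\Lambda_i$ over $B$. With Lemma 4, this gives $l(B)\le f^*(B)+s_B$, where $s_B\ge0$ and $\sum_Bs_B\le C\log T$. Minima are superadditive, so $f^*(B)\ge W\lambda_B$. Therefore
$$a(B)+\kappa W-l(B)\ge(\kappa-2\epsilon)W\ge W\Delta_B\ge y(B)-f^*(B).$$
It follows that $\Gamma_B\ge y(B)-f^*(B)-s_B$. By (4), the sum of $y(B)-f^*(B)$ over the inner blocks is nonnegative. This proves the claim.

Take $W$ to be a large enough multiple of $\log T$. Then every completed epoch has nonnegative advantage. An unfinished last epoch has advantage at least $-2\epsilon W-C\log T$, and an incomplete block costs at most $CW$. ∎

### 5.2 Regret against stationary policies

We now show that no stationary policy $Q$ does much better than the benchmark. Along a trajectory of $Q$, define
$$k_t=\log\frac{dQ(\cdot|X_t)}{dP(\cdot|X_t)}(X_{t+1})+\alpha\log\frac{V(X_t)}{V(X_{t+1})},\qquad S_{s,n}=\sum_{t=s}^{s+n-1}\big(k_t+c_t(X_t)-a_t-\kappa\big).$$
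The second term of $k_t$ spreads the control cost of an excursion over its duration. By (1) and Jensen's inequality,
$$\mathbb E[e^{-k_t}|X_t=x]\le e^{-\beta'}\ \text{ off }K,\qquad\mathbb E[e^{-k_t}|X_t=x]\le C\ \text{ on }K.\tag{8}$$

The next lemma says that, from each state of $K$, a stationary policy either has a chance of forgetting its past or loses to the periodic benchmark. The margin $\kappa$ does not depend on $w$, which is what allows us to combine it with Lemma 5. The proof is in Appendix A.3.

**Lemma 6.** There are $\kappa\in(0,\iota]$ and $L$ such that, for every $w$, there are $n$ and $\delta,\theta_0>0$ with the following property. Every policy $Q$ has a distribution $\nu$ on $K$ such that each $x\in K$ satisfies at least one of these conditions:

(i) $Q^j(\cdot|x)\ge\delta\nu$ and $Q^{j+1}(\cdot|x)\ge\delta\nu$ for some $j=j(x)$ with $1\le j<n$;

(ii) $\mathbb E[e^{-\theta S_{s,n}}|X_s=x]\le e^{-\theta}$ for all $s$, all cost sequences and all $\theta\in(0,\theta_0]$.

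**Lemma 7.** Take $\kappa$ and $L$ from Lemma 6. For every policy $Q$ and every cost sequence, some steady state satisfies
$$\mathcal L_T(Q)\ge\mathcal B_\kappa(\mu,\bar k)-C(W+\log T).$$
Here $C$ may depend on $w$.

**Proof.** We may assume $\mathcal L_T(Q)<\infty$. Since $V(x_1)=1\le V$,
$$\mathcal L_T(Q)\ge\sum_{t\le T}(a_t+\kappa)+\mathbb ES_{1,T}.$$
Together with (8), this also shows that each $k_t$ is integrable.

*Step 1: regeneration.* We use the splitting technique of Nummelin (1978). Cut the trajectory into *moves* as follows.

- From a state outside $K$, a move lasts one step.
- From a state $x\in K$ satisfying (i), a fair coin chooses the length $J\in\{j(x),j(x)+1\}$. On arrival at $y$, we declare a *regeneration* with probability $\delta\frac{d\nu}{dQ^J(\cdot|x)}(y)$.
- From any other state of $K$, a move lasts $n$ steps.

At a regeneration, the state has law $\nu$, independently of the coin and of everything before the move. The regenerations therefore form a delayed renewal process. They cut the trajectory into *tours*. Let $\tau\le\infty$ denote the length of a tour.

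For small fixed $\theta$, every move satisfies
$$\mathbb E\big[e^{-\theta S_{t,J}}\mathbf 1\{\text{no regeneration}\}\,\big|\,X_t\big]\le\rho<1.$$
For the first kind of move, (8) gives the bound $e^{-\theta\iota}$. For the second, Hölder's inequality gives $C^{n\theta}(1-\delta)^{1-\theta}$. For the third, use (ii). The last move of a tour, even if cut short, contributes a bounded factor by (8). Summing over the number of moves gives a $\gamma>0$ such that
$$\mathbb E\exp\big(\gamma(\tau\wedge r)-\theta S_{s,\tau\wedge r}\big)\le C\tag{9}$$
for every starting time $s$, every starting state and every $r\ge1$. By Jensen's inequality, there is $C_1\ge1$ with
$$\mathbb ES_{s,\tau\wedge r}\ge(\gamma/\theta)\big(\mathbb E[\tau\wedge r]-C_1\big).\tag{10}$$

*Step 2: only short tours matter.* All tours are cut at round $T$. Let $T'\le T$ be the largest integer with $\mathbb E_\nu[\tau\wedge T']\le C_1$, and let $H=\lceil\gamma^{-1}\log T+2C_1\rceil$. By (10), tours that begin with a regeneration at a time $s\le T-T'$ make a nonnegative contribution to $\mathbb ES_{1,T}$. The initial tour and the tours beginning after $T-H$ contribute at least $-CH$ in total.

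For $T-T'<s\le T-H$, let $v_s$ be the probability of a regeneration at time $s$. Put $v_s=0$ for other $s$. If $v\equiv0$, the lemma holds with any steady state, such as $(\pi,0)$. So assume $v\not\equiv0$, which implies $T'>H$.

Let $C_2$ be a constant to be chosen. Since $u\ge-e^{-\theta u}/\theta$, inequality (9) gives, for $r>H$,
$$\mathbb E_\nu[S_{s,\tau\wedge r}-C_2;\ \tau>H]\ge-Ce^{-\gamma H}\ge-C/T.$$
For a tour started from $X_0\sim\nu$, define $m_j=\mathbb P_\nu(X_j\in\cdot\,,\ j<\tau\le H)$ and $\bar\tau=\sum_j\|m_j\|_1\in[1/2,C_1]$. Put
$$\mu=\frac1{\bar\tau}\sum_jm_j,\qquad\bar k=\frac1{\bar\tau}\Big(\mathbb E_\nu\Big[\sum_{j<\tau}k_j;\ \tau\le H\Big]+C_2\mathbb P_\nu(\tau>H)\Big).$$
Let $\omega_t=\sum_jv_{t-j}\|m_j\|_1\in[0,1]$. This is the probability that round $t$ lies in a tour of length at most $H$ that began in $(T-T',T-H]$. Adding the contributions of all tours gives
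$$\mathcal L_T(Q)\ge\sum_{t\le T}\Big((1-\omega_t)(a_t+\kappa)+\omega_t\bar k+\sum_jv_{t-j}\langle m_j,c_t\rangle\Big)-CH.\tag{11}$$

*Step 3: $(\mu,\bar k)$ is a steady state.* Let $g$ be constant in time, and let $\Xi$ be the log-likelihood ratio of $Q$ to $Q^g$ along a tour. A completed tour starts and ends in $K$, so (3) gives
$$\sum_{j<\tau}\big(k_j+g(X_j)-\lambda^g\big)=\Xi+\log z^g(X_\tau)-\log z^g(X_0).$$
Optional stopping gives $\mathbb E_\nu[e^{-\Xi};\tau\le H]\le1$. Hence $\mathbb E_\nu[\Xi;\tau\le H]\ge-\mathbb P_\nu(\tau>H)$.

The state $X_0$ has law $\nu$, and so does $X_\tau$ given $\tau\le H$. Since $\log z^g$ is bounded on $K$, the last two terms contribute at least $-C\mathbb P_\nu(\tau>H)$ on the event $\tau\le H$. A large enough $C_2$ now gives (4).

*Step 4: the weights have bounded variation.* By Markov's inequality, $\mathbb P_\nu(\tau\le2C_1)\ge1/2$. Because of the fair coin in the last move, $\tau\wedge T'$ takes two consecutive values $i$ and $i+1$ with probability at least $1/(8C_1)$ each.

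Let $(u_s)$ be the renewal sequence of $\tau\wedge T'$, and run two independent copies of this renewal process. Their common renewals have renewal sequence $(u_s^2)$. By the renewal theorem, the mean time to the first common renewal is at most $C_1^2$. With probability at least $(8C_1)^{-2}$, the first gaps of the two copies are $i$ and $i+1$. So two copies started one step apart have a common renewal after mean time at most $64C_1^4$. The coupling inequality gives $\sum_s|u_{s+1}-u_s|\le C$.

On a window of length $T'$, truncating $\tau$ at $T'$ changes nothing. Conditioning on the first regeneration in $(T-T',T]$ therefore gives $\sum_s|v_{s+1}-v_s|\le C$. Consequently,
$$\sum_t|\omega_{t+1}-\omega_t|\le C,\qquad\sum_t\Big\|\sum_jv_{t-j}m_j-\omega_t\mu\Big\|_1\le C\sum_jj\|m_j\|_1\le CH.$$
So the summand in (11) may be replaced by $(1-\omega_t)(a_t+\kappa)+\omega_ty_t$ at a total cost of $CH$. Drop the incomplete block, whose terms are nonnegative. Then replace $\omega_t$ by its block average. This leaves the $\bar k$ term unchanged and costs at most $CW$ in the other terms. Each block now contributes a convex combination of $a(B)+\kappa W$ and $y(B)$. ∎

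Choose $\kappa$ and $L$ by Lemma 6, and the other parameters by Lemma 5. Lemmas 2, 5 and 7 then show that Algorithm 1 has regret $O(\log T)$.

### 5.3 Lower bounds

Part (i) of Theorem 1 is completed by the following lemma, proved in Appendix A.4.

**Lemma 8.** If $0<\beta<\beta_c$ and $\pi$ is not a point mass, then $R^*_T\ge(\log T)/C-C$.

For part (ii), let $\mathbb P$ be the law of the passive chain from $x_1$, and put $\psi=\sum_{t\ge1}2^{-t}\mathbb P(X_t\in\cdot)$. Then $\psi P\le2\psi$ and $\psi(\{x_1\})\ge1/2$. Above the threshold, there are sets that are exponentially rare under $\psi$ and still worth visiting.

**Lemma 9.** If $\beta>\beta_c$, there are $\beta_1\in(0,\beta)$, $\delta>0$ and arbitrarily large $T$ with the following property. For some set $A$ with $\psi(A)\le e^{-\delta T}$, some stationary policy has an expected reward $\beta_1\sum_{t\le T}\mathbf 1_A(X_t)$ that exceeds its expected control cost by at least $\delta T$.

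A slowly mixing passive chain might reach such a set without help. A small background cost makes this expensive.

**Lemma 10.** For all $\epsilon,\delta>0$, there are a function $c^0$ with $\|c^0\|_\infty\le\epsilon$, a policy $P'$ and constants $C,\delta'>0$ such that the following hold for all large $T$.

(a) If every state cost equals $c^0$, then $\mathcal L_T(P')\le C$.

(b) $Z:=\int\exp\big(-\sum_{t\le T}c^0(X_t)\big)d\mathbb P\le C$.

(c) Let $d\mathbb M^0=Z^{-1}\exp\big(-\sum_{t\le T}c^0(X_t)\big)d\mathbb P$. If $\psi(A)\le e^{-\delta T}$, then $\mathbb M^0(X_t\in A)\le e^{-\delta'T}$ for all $t\le T$.

These lemmas are proved in Appendices A.5 and A.6.

**Proof of Theorem 1(ii).** Take $T$ and $A$ from Lemma 9. Take $c^0$ from Lemma 10 with $2\epsilon\le\min\{\delta,\beta-\beta_1\}$. For $m=0,\dots,T$, consider the costs
$$c^{(m)}_t=c^0-\beta_1\mathbf 1_A\mathbf 1\{t\le m\}.$$
Adding $\beta_1+\epsilon$ puts them in $[0,\beta]$ and does not change the regret. Suppose that a learner has regret at most $R\ge0$ on all of them.

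Let $p_t$ be the probability that $X_t\in A$ when the learner faces $c^{(T)}$. For $t\le m+1$, this probability is the same under $c^{(m)}$. Let $\mathbb M_m$ be the law of the learner's trajectory under $c^{(m)}$. By the chain rule and convexity, its expected control cost is at least $D(\mathbb M_m\|\mathbb P)$. Its total cost is therefore at least
$$D(\mathbb M_m\|\mathbb M^0)-\log Z-\beta_1\sum_{t\le m}p_t.\tag{12}$$
For $m<T$, data processing and Lemma 10(c) give $D(\mathbb M_m\|\mathbb M^0)\ge\delta'Tp_{m+1}-\log2$. The comparator $P'$ pays at most $C$, so
$$\delta'Tp_{m+1}\le R+C+\beta_1\sum_{t\le m}p_t.$$
The right side grows by a factor of at most $1+\beta_1/(\delta'T)$ when $m$ increases by one. Hence $\beta_1\sum_{t\le T}p_t\le(R+C)e^{\beta_1/\delta'}$.

By (12), the learner pays at least $-C-(R+C)e^{\beta_1/\delta'}$ on $c^{(T)}$. The policy from Lemma 9 pays at most $-\delta T/2$. Thus $R\ge T/C-C$. ∎

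## 6. Discussion

Apart from the critical case, an ergodic LMDP with transition densities is learnable exactly when it is learnable at the logarithmic rate. The deciding quantity is the control cost of keeping the chain away from tight sets. The dimension of the state space affects only the constants, and the costs need no regularity.

The theorem does not cover $\beta=\beta_c$, where we expect finer properties of the return times to matter. Its linear lower bound holds along a sequence of horizons. This rules out sublinear regret, but does not describe every $T$.

The constants in the upper bound depend on $P$ and can be very large, especially the period $L$. The algorithm also assumes exact solutions of (2), so it is not a numerical method for continuous spaces. Finally, our proof uses full observation of the costs. We do not know the corresponding classification under bandit feedback.

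## Appendix A. Technical proofs

### A.1 The proof of Lemma 1

We use a time-dependent form of Harris' theorem. Its proof is that of Hairer and Mattingly (2011).

**Lemma 11.** Let $Q_t$ be Markov kernels and $U_t\ge1/C_0$ finite functions with $Q_tU_{t+1}\le\rho_0U_t+C_0$, where $\rho_0<1$. Suppose that for each $R$ there are $m$ and $\delta>0$ such that
$$\|Q_{t,t+m}(\cdot|x)-Q_{t,t+m}(\cdot|x')\|_1\le2-2\delta\quad\text{whenever }U_t(x)+U_t(x')\le R.$$
Then $\langle|\xi Q_{s,t}|,U_t\rangle\le C\rho^{t-s}\langle|\xi|,U_s\rangle$ for every signed measure $\xi$ of total mass zero.

**Proof.** With $C_1=C_0/(1-\rho_0)$, we have $Q_{t,t+m}U_{t+m}\le\rho_0U_t+C_1$ for all $m\ge1$. Take $R=4C_1/(1-\rho_0)$, the corresponding $m$ and $\delta$, and $\gamma=\delta/(2C_1)$.

Put $u=U_t(x)+U_t(x')$, and integrate $1+\gamma U_{t+m}$ against $|Q_{t,t+m}(\cdot|x)-Q_{t,t+m}(\cdot|x')|$. The result is at most $2-\delta+\gamma\rho_0u$ if $u\le R$, and at most $2+\gamma(1+\rho_0)u/2$ otherwise. In both cases it is at most $\rho_1(2+\gamma u)$ for a fixed $\rho_1<1$. Integrating against $\xi^+\otimes\xi^-/\xi^+(\mathcal X)$ shows that the norm with weight $1+\gamma U_t$ contracts every $m$ steps. ∎

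First suppose that $g_t=0$ for all large $t$. Let $Z_t(x)=\mathbb E[\exp(-\sum_{i\ge t}g_i(X_i))|X_t=x]$ for the passive chain. Then $z_t=Z_t/\langle\pi,Z_t\rangle$ and $\lambda_t=\log\langle\pi,Z_{t+1}\rangle-\log\langle\pi,Z_t\rangle$ solve (2).

*Upper bound on $z_t$.* Fix $s$, and let $M=\sup_{t\ge s}\sup_Kz_t<\infty$. Iterating $z_t\le e^{\beta'}Pz_{t+1}$ until the chain enters $K$ gives $z_t\le MV^\alpha$, by Jensen's inequality. The set $A=\{z_{t+1}>R\}$ has $\pi(A)\le1/R$. For $x\in K$, Hölder's inequality gives
$$z_t(x)\le e^{\beta'}\big(R+M\,(PV(x))^\alpha P(A|x)^{1-\alpha}\big).$$
By tightness, a large fixed $R$ makes this at most $e^{\beta'}R+M/2$. So $M\le2e^{\beta'}R$.

*Lower bound on $z_t$.* Since $z_t\le CV$ and $V$ is integrable, $\langle\pi,z_t\wedge R'\rangle\ge1/2$ for a fixed $R'$. Uniform convergence on $K$ gives a fixed $m$ with $P^mz_{t+m}\ge1/4$ on $K$. Thus $z_t\ge e^{-\beta'm}/4$ on $K$. Iterating $z_t\ge e^{-\beta'}Pz_{t+1}$ until the chain enters $K$, and using Jensen's inequality, gives $z_t\ge V^{-\alpha}/C$.

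*Mixing.* We have $Q^g_tU_{t+1}=PV/Pz_{t+1}\le e^{\beta'}PV/z_t$, which gives the drift inequalities in (a). Also $V^{1-\alpha}/C\le U_t\le CV^2$.

On $\{U_t\le R\}$ the function $V$ is bounded, so the time to reach $K$ has a uniform exponential tail. Hence $P^m(\cdot|x)\to\pi$ uniformly on this set. By (3), $Q^g_{t,t+m}(\cdot|x)$ dominates a fixed multiple of the restriction of $P^m(\cdot|x)$ to $K$. Since $\pi(K)>0$, Lemma 11 applies.

*Dependence on $g$.* Put $\pi_t=z_t\pi$, so that $\langle\pi_t,U_t\rangle=\langle\pi,V\rangle$. The derivatives in a direction $h$ that vanishes at large times are
$$\partial\log z_t(x)=\sum_{j\ge0}\langle(\pi_t-\delta_x)Q^g_{t,t+j},h_{t+j}\rangle,$$
$$\partial\lambda_t=\langle\pi_t,h_t\rangle+\sum_{j\ge1}\langle(\pi_tQ^g_t-\pi_{t+1})Q^g_{t+1,t+j},h_{t+j}\rangle.$$
By Lemma 11, the $j$th terms are at most $CV(x)^2\rho^j\|h_{t+j}\|_\infty$ and $C\rho^j\|h_{t+j}\|_\infty$ in absolute value. Integrating along the segment from $g$ to $g'$ gives (c).

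By (3), $\pi_tQ^g_{t,t+j}\le Ce^{\beta'j}V\pi$. If $h=g'-g$ vanishes outside $A$, this gives
$$|\partial\lambda_t|\le C\sum_j\min\{\rho^j,\ e^{\beta'j}\langle\pi,V\mathbf 1_A\rangle\},$$
which proves (d).

*General forecasts.* Set $g$ to zero after time $n$, and let $n\to\infty$. By the derivative bounds, $\lambda_t$ and $\log z_t(x)$ converge. Equation (2) passes to the limit by dominated convergence. So do the bounds, and Lemma 11 applies to the limiting kernels. It shows that $\mu^g_t=\lim_{s\to-\infty}Q^g_{s,t}(\cdot|x_1)$ exists and satisfies (a) and (b). The construction commutes with time shifts, so it preserves periods. ∎

### A.2 The proof of Lemma 2

Consider an excursion from a state of $K$ until the next visit to $K$. By Lemma 1(a), its length has a uniform exponential tail under any forecast. On excursions of length $n$, the density (3) is at most $Ce^{\beta'n}$. By Lemma 1(c), its logarithm is $Cn$-Lipschitz in $g$. The passive probability of length $n$ is at most $Ce^{-bn}$. So the excursion laws under $g$ and $g'$, restricted to length $n$, differ in norm by at most
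$$Cne^{(\beta'-b)n}\|g-g'\|.\tag{13}$$

Fix $t$ and put $g=g^{(t)}$. Let $p^s$ be the law of $X_t$ when the forecasts are $g^{(1)},\dots,g^{(s-1)},g,g,\dots$. The processes defining $p^s$ and $p^{s+1}$ use different policies only on an excursion beginning at time $s$. After that excursion, both follow $g$.

Given such an excursion of length $n$, the law of $X_t$ is within $C\rho^{(t-s-n)_+}$ of $\mu^g_t$, by Lemma 1(b). The difference of the two excursion laws has mass zero. So (13) gives $\|p^{s+1}-p^s\|_1\le C\rho^{t-s}\|g^{(s)}-g\|$, after increasing $\rho$. The learner's state has law $p^t$, and
$$\|p^t-\mu^g_t\|_1\le C\rho^t+Cd_t,\qquad d_t:=\sum_{s<t}\rho^{t-s}\|g^{(s)}-g^{(t)}\|.\tag{14}$$
Taking all earlier forecasts equal to $g'$, and moving the starting time to $-\infty$, proves the Lipschitz bound for $\mu^g_t$.

By (3), the expected control cost is the expectation of
$$\sum_t\Big(\lambda^{h^{(t)}}_t-h^{(t)}_t(X_t)+\log z^{h^{(t)}}_{t+1}(X_{t+1})-\log z^{h^{(t)}}_t(X_t)\Big).$$
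The logarithms telescope except when the held forecast changes. This happens only in $K$, so by Lemma 1(c) the changes contribute at most $C\sum_t\|g^{(t+1)}-g^{(t)}\|$.

The initial term is bounded. The drift in Lemma 1(a) keeps the expectation of $U$ bounded, because the forecast is fixed outside $K$. Since $\log z\le C+CU$, the final term has expectation at most $C$.

Finally, the exponential tails give $\mathbb E\|h^{(t)}-g^{(t)}\|\le Cd_t$. Replace $h^{(t)}$ by $g^{(t)}$ in the remaining terms and apply (14). The claim follows from $\sum_td_t\le C\sum_t\|g^{(t+1)}-g^{(t)}\|$. ∎

### A.3 The proof of Lemma 6

We first show that a chain with few concentrated transitions has nearly periodic marginals. This is a finite-time relative of the zero–two law of Ornstein and Sucheston (1970). The proof uses Ornstein's coupling (see Lindvall, 1992).

**Lemma 12.** Fix a policy $Q$, a set $K'$, a number $M\ge1$ and an integer $N\ge2$. Call a transition $y\to y'$ *irregular* if $y\in K'$ and $\frac{dQ(\cdot|y)}{d\pi}(y')>M$. Let $p_0,p_1,\dots$ be the marginals of a $Q$-chain, and let $I$ be the expected number of irregular transitions among its first $n$. For every multiple $r$ of $N!$,
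$$\sum_{0\le t<n-r}|p_{t+r}-p_t|(K')\le2I+4Mn/N+o(n),$$
where the last term depends only on $N$ and $r$.

**Proof.** For $1\le i<j\le N$, let $G_{ij}$ be the set of states $y$ for which $Q^i(\cdot|y)\wedge Q^j(\cdot|y)$ has mass at least $N^{-2}$. Put $d=j-i$. We first claim that
$$\sum_{t<n}|p_{t+d}-p_t|(G_{ij})=o(n).\tag{15}$$
Run two copies of the chain from the same state, with clocks that differ by $d$. Outside $G_{ij}$, they take the same step. At $y\in G_{ij}$, choose a distribution $\nu_y$ with $N^{-2}\nu_y\le Q^i(\cdot|y)\wedge Q^j(\cdot|y)$, and make an *attempt*:

- With probability $N^{-2}$, the copies choose independent uniform durations in $\{i,j\}$ and a common endpoint from $\nu_y$.
- Otherwise they choose a common uniform duration $J\in\{i,j\}$ and a common endpoint from the normalized measure $Q^J(\cdot|y)-N^{-2}\nu_y$.

Intermediate states are drawn from their conditional laws, so each copy is a $Q$-chain. Over successive attempts, the clock difference divided by $d$ is a lazy symmetric random walk started at one. When it reaches zero, we merge the copies.

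The number $A$ of attempts needed is almost surely finite, and its law depends only on $N$. Before merging and before time $n$, each copy spends at most $N\min\{A,n+N\}$ rounds in $G_{ij}$. The expectation of this bound is $o(n)$, which proves (15).

Now let $\tilde Q\le Q$ consist of the transitions from $K'$ that are not irregular. Then $\tilde Q(\cdot|y)\le M\pi$. Let $G=\{y:\sum_{j=1}^NQ^{j-1}\tilde Q\mathbf 1(y)>2M\}$. For $y\in G$, the densities $\phi_j\le M$ of $Q^{j-1}\tilde Q(\cdot|y)$ satisfy
$$\sum_{i<j}\langle\pi,\phi_i\wedge\phi_j\rangle\ge\Big\langle\pi,\sum_j\phi_j-\max_j\phi_j\Big\rangle\ge M.$$
So $G\subseteq\bigcup G_{ij}$. Put $\xi_t=p_{t+r}-p_t$. Every $d$ above divides $r$, so (15) gives $\sum_t|\xi_t|(G)=o(n)$.

Since $|\xi_{t+j}|\le|\xi_t|Q^j$, we have
$$\sum_{j=0}^{N-1}\langle|\xi_{t+j}|,\tilde Q\mathbf 1\rangle\le N|\xi_t|(G)+4M.$$
Summing over $t$ gives $\sum_t\langle|\xi_t|,\tilde Q\mathbf 1\rangle\le4Mn/N+o(n)$. Finally, $\sum_t\langle|\xi_t|,\mathbf 1_{K'}-\tilde Q\mathbf 1\rangle\le2I$. ∎

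We turn to Lemma 6. Below, $C$ does not depend on $n$, $w$, or the parameters $K',R,M,N$ chosen along the way.

*Step 1: the measure $\nu$.* Write $\pi_K=\pi(\cdot|K)$. Fix $m\ge1$ with $\sup_{y\in K}\|P^m(\cdot|y)-\pi\|_1\le\pi(K)^2/40$. Put $\delta_0=1/(4n)$ and
$$\Theta=\Big\{(y,y')\in K^2:\tfrac{dQ^m(\cdot|y)}{d\pi}(y')<\delta_0\Big\}.$$
If $\pi_K^{\otimes2}(\Theta)\ge1/10$, let $\nu=\pi_K$. Otherwise let $\nu=\pi(\cdot|K_Q)$, where $K_Q$ is the set of $y'\in K$ with $\pi_K\{y:(y,y')\in\Theta\}\le1/2$. In that case $\pi_K(K_Q)\ge4/5$. Set $\delta=\delta_0^2\pi(K)^2/4$.

Fix $x\in K$ for which (i) fails, and start the $Q$-chain at $X_s=x$. Let $p_t$ be its marginals, and put $\Theta_t=\{y\in K:\frac{dp_t}{d\pi}(y)<\delta_0\}$ for $t>s$. At least one of the following holds:

- $\pi_K^{\otimes2}(\Theta)\ge1/10$;
- $\max\{\pi_K(\Theta_t),\pi_K(\Theta_{t+1})\}\ge1/10$ for all $t$ with $s<t<s+n-m$.

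Indeed, if both fail, then for some such $t$ the measures $p_{t+m}$ and $p_{t+m+1}$ have density at least $\frac25\delta_0^2\pi(K)$ on $K_Q$. This would give (i).

*Step 2: an event that separates $Q$ from every $Q^g$.* Let $E$ be the event that, during $[s,s+n]$, no $X_t$ lies in $\Theta_t$ and no pair $(X_t,X_{t+m})$ lies in $\Theta$. Under $Q$, a union bound shows that $E$ has probability at least $1-2n\delta_0=1/2$.

Suppose the passive chain is in $K$ at a time $t<s+n-2m$. By the two alternatives and the choice of $m$, it violates $E$ at a prescribed time within the next $2m$ steps with probability at least $\pi(K)^2/20$. The violating paths begin and end in $K$. So by (3) they have probability at least $1/C$ under $Q^g$, for every forecast $g$. Return times to $K$ under $Q^g$ have uniform exponential tails. Repeated trials therefore give $\mathbb P^g(E)\le Ce^{-n/C}$, where $\mathbb P^g$ is the law under $Q^g$ from $X_s=x$.

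Put $\vartheta=(1-\alpha)/2$. By Lemma 1(a), $V^\alpha/z_t\le CU_t^{1-\vartheta}$ and $\mathbb E^gU_{s+n}(X_{s+n})\le C$. Hölder's inequality now gives a constant $\kappa_0>0$ such that
$$\mathbb E^g\big[e^{\kappa_0n\mathbf 1_E}\,(V^\alpha/z^g_{s+n})(X_{s+n})\big]\le C\quad\text{for every }g.\tag{16}$$
Set $\kappa=\min\{\kappa_0/8,\iota\}$.

*Step 3: a consequence of the failure of (ii).* Write $S=S_{s,n}$, and suppose that $\mathbb Ee^{-\theta S}>e^{-\theta}$. Let $Y$ be a bounded function of the trajectory, and assume $\theta\le\min\{1/2,\|Y\|_\infty^{-2}\}$. Hölder's inequality and Hoeffding's lemma give
$$e^{-\theta}<(\mathbb Ee^{Y-S})^\theta\big(\mathbb Ee^{-\theta Y/(1-\theta)}\big)^{1-\theta}\le(\mathbb Ee^{Y-S})^\theta e^{-\theta\mathbb EY+\theta}.$$
Changing measure to the passive chain yields
$$\mathbb EY\le2+\kappa n+\log\mathbb E^P\Big[\exp\Big(Y+\sum_{t=s}^{s+n-1}(a_t-c_t(X_t))\Big)V^\alpha(X_{s+n})\Big].\tag{17}$$
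We apply this to two choices of $Y$. The constant $\theta_0$ is chosen last, small enough for both.

*Step 4: the marginals are nearly periodic.* By Lemma 1(d), we can fix a tight set $K'$ so large that the forecast
$$g_t=\hat c_t\mathbf 1_{K'}+c_t\mathbf 1_{\mathcal X\setminus K'}$$
satisfies $|\lambda^g_t-a_t|\le\kappa$ for all $t$, whatever $L$, $w$ and the costs are.

Given $R>0$, choose $M\ge1$ such that $e^RP(A|y)^{1-\alpha}\le1$ whenever $y\in K'$ and $\pi(A)\le1/M$. The irregular successors of any state $y$ form a set $A_y$ with $\pi(A_y)\le1/M$. By Hölder's inequality,
$$P(V^\alpha e^{R\mathbf 1_{A_y}})(y)\le2(PV(y))^\alpha\le CV^\alpha(y).$$
Apply (17) with $Y$ equal to $R$ times the number of irregular transitions. This gives $I\le Cn/R$.

Put $L=N!$. On each complete frame, we move the averaging in $\hat c$ from the costs to the marginals. With Lemma 12, this gives
$$\Big|\mathbb E\sum_{t=s}^{s+n-1}(c_t-g_t)(X_t)\Big|\le2\beta\max_{i<w}\sum_t|p_{t+iL}-p_t|(K')+2\beta Lw\le Cn\Big(\frac1R+\frac MN\Big)+o(n).$$
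Choose $R$, then $M$, then $N$, so that the first term is at most $\kappa n/2$. This fixes $L$ independently of $w$. Given $w$, the whole bound is at most $\kappa n$ for large $n$.

*Step 5: contradiction.* Apply (17) with $Y=\sum_{t=s}^{s+n-1}(c_t-g_t)(X_t)+\kappa_0n\mathbf 1_E$. By Steps 2 and 4, the left side is at least $\kappa_0n/2-\kappa n$. On the right, replacing $a_t$ by $\lambda^g_t$ costs at most $\kappa n$. Then (3) and (16) bound the right side by $2\kappa n+C$. Hence $\kappa_0n/8\le C$, which is false for large $n$. So (ii) holds. ∎

### A.4 The proof of Lemma 8

Choose $A$ with $0<\pi(A)<1$. Put $g=\beta\mathbf 1_A$ and $\varphi(u)=\lambda^{ug}$. By (5) and Lemma 2, $\varphi$ is concave on a neighborhood of $[0,1]$ and has the Lipschitz derivative $\varphi'(u)=\langle\mu^{ug},g\rangle$.

This derivative is not constant on $[0,1]$. If it were, then $\lambda^g=\beta\pi(A)$, and (5) would be an equality for the pair $(0,g)$. So $Q^g=P$ at $\pi$-almost every state. By (3), each step of the stationary passive chain would change $\beta^{-1}\log z^g$ by $-\pi(A)$ modulo one. Then $P$ would have an eigenfunction of modulus one with an eigenvalue of modulus one different from $1$. This contradicts Assumption 1.

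Draw $u$ with density proportional to $u^2(1-u)^2$. Let $c_t=\xi_tg$, where the $\xi_t$ are independent Bernoulli variables with mean $u$. Given $u$, the policy $Q^{ug}$ has expected cost at most $T\varphi(u)+C$, by (3) and Lemma 1(a).

Condition on the $\xi_t$. Let $p_t$ be the learner's marginals and $\mathcal K$ its expected control cost. For any forecast $g'$, the Gibbs variational principle, (3) and Lemma 1(a) give
$$\mathcal K+\sum_{t\le T}\langle p_t,g'_t\rangle\ge-\log\mathbb E^Pe^{-\sum_{t\le T}g'_t(X_t)}\ge\sum_{t\le T}\lambda^{g'}_t-C.$$
For $0\le j<\lfloor\log_2T\rfloor$, let $\hat m_j$ be the average of $\langle p_t,g\rangle$ over $2^j\le t<2^{j+1}$, and put $d_j=\varphi'(u)-\hat m_j$. Take $g'_t=(u+h_j)g$ on this range, and $g'_t=ug$ outside all these ranges. Lemma 1(c) gives
$$\mathcal K+u\sum_{t\le T}\langle p_t,g\rangle-T\varphi(u)\ge\sum_j\big(2^j(h_jd_j-Ch_j^2)-C|h_j|\big)-C.$$
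Use $|h_j|\le2^jh_j^2+2^{-j}$, and let $h_j$ be a small fixed multiple of $d_j$. The right side is then at least $C^{-1}\sum_j2^jd_j^2-C$.

Since $p_t$ depends only on $\xi_1,\dots,\xi_{t-1}$, the expectation of the left side is at most the expected regret plus $C$. Also, $\hat m_j$ is an estimator of $\varphi'(u)$ based on fewer than $2^{j+1}$ samples. The van Trees inequality (Gill and Levit, 1995) gives
$$\mathbb Ed_j^2\ge\frac{(\mathbb E\varphi''(u))^2}{2^{j+1}\mathbb E[1/(u(1-u))]+\mathcal I},$$
where $\mathcal I<\infty$ is the Fisher information of the prior. The numerator is positive, so $\mathbb Ed_j^2\ge2^{-j}/C$. Summing over $j$ proves the lemma. ∎

### A.5 The proof of Lemma 9

Choose $\eta>0$ with $b_1:=\beta_c+3\eta<\beta$. Let $\mathbb P_\psi$ be the passive law with $X_1\sim\psi$.

*Step 1.* We show that there is no constant $C_0\ge1$ such that, for all $n$,
$$\mathbb P_\psi(X_j\in B_j\text{ for }1\le j\le n)\le C_0e^{-b_1n}\quad\text{whenever }\psi(B_j)\le e^{-\eta(n-j)}\text{ for all }j.\tag{18}$$
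Suppose that (18) holds, and let $\psi(A)\le\epsilon$. Let $\nu_j$ be the law of $X_j$ restricted to the event $X_1,\dots,X_j\in A$, and let $r_j$ be its mass. The sets
$$B_j=\{d\nu_j/d\psi>e^{\eta(n-j)}r_j\}$$
satisfy the condition in (18). Split the paths counted by $r_n$ according to the last time $n-i$ at which $X_{n-i}\notin B_{n-i}$, if there is one. Using $\psi P\le2\psi$, we get
$$r_n\le C_0e^{-b_1n}+\sum_{i=0}^{n-1}r_{n-i}\,e^{\eta i}\min\{\epsilon,2C_0e^{-b_1i}\}.$$
Choose $\epsilon<1/2$ so that $\sum_{i\ge0}e^{(b_1-\eta)i}\min\{\epsilon,2C_0e^{-b_1i}\}\le1/2$. Multiplying by $e^{(b_1-2\eta)n}$ and using induction gives $r_n\le2C_0e^{-(\beta_c+\eta)n}$.

Put $b_0=\beta_c+\eta/2$. We conclude that there is $C_1$ with $\int\mathbb E_xe^{b_0\sigma_K}\psi(dx)\le C_1$ whenever $\psi(K^c)\le\epsilon$. Take a tight set $K_0$ with $\psi(K_0^c)\le\epsilon/2$, and define
$$K_{i+1}=\{x\in K_0:\mathbb E_xe^{b_0\sigma_{K_i}}\le2C_1/\epsilon\}.$$
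By induction and Markov's inequality, these sets decrease and satisfy $\psi(K_i^c)\le\epsilon$. Their intersection $K$ is tight, and it contains $x_1$ because $\psi(\{x_1\})\ge1/2$. Since $\sigma_{K_i}\uparrow\sigma_K$, we have $\sup_K\mathbb E_xe^{b_0\sigma_K}\le2C_1/\epsilon$. This contradicts $b_0>\beta_c$.

*Step 2.* Fix $b_1<b_2<\beta_1<\beta$. By Step 1, the inequality in (18) with $C_0=1$ fails for arbitrarily large lengths $n'$. For such a length and the corresponding sets, put $n=\lceil b_1n'/b_2\rceil$ and $A=\bigcup_{j\le n}B_j$. For large $n$,
$$\psi(A)\le e^{-n/C},\qquad\mathbb P_\psi(X_1,\dots,X_n\in A)\ge e^{-b_2n}.$$
By the definition of $\psi$, there is $s\le Cn$ with $\mathbb P(X_s,\dots,X_{s+n-1}\in A)\ge e^{-b_2n}/2$. Conditioning the passive chain on this event defines a nonstationary control. Its total control cost is at most $b_2n+\log2$, and it earns a reward of at least $\beta_1n$ by time $Cn$.

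*Step 3.* To obtain a stationary policy, discount by $\chi=1-\eta'/n$. For a small fixed $\eta'>0$, the control from Step 2 has discounted net gain at least $3\delta_1n$, where $\delta_1>0$ is a constant.

The map $v\mapsto\beta_1\mathbf 1_A+\log Pe^{\chi v}$ is a contraction on bounded functions. By the Gibbs variational principle, its fixed point $v$ is the optimal discounted gain. The stationary policy $Q(dy|x)\propto P(dy|x)e^{\chi v(y)}$ attains it. Let $G(T)\le\beta T$ be the expected undiscounted net gain of $Q$ in $T$ rounds. Then
$$\sum_{T\ge1}(1-\chi)\chi^{T-1}G(T)=v(x_1)\ge3\delta_1n.$$
For a large constant $C_2$, the terms with $T>C_2n$ contribute at most $\delta_1n$. So $G(T)\ge2\delta_1n$ for some $T\le C_2n$. This $T$ is at least $2\delta_1n/\beta$, so it tends to infinity with $n$. The lemma follows. ∎

### A.6 The proof of Lemma 10

Take a tight set $K_0$ with $\pi(K_0)\ge1/2$. For $\gamma>0$, define
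$$z=\sum_{j\ge0}e^{-\gamma j}P^j\mathbf 1_{K_0},\qquad c^0=\log\frac{Pz}z=\gamma+\log\Big(1-\frac{\mathbf 1_{K_0}}z\Big),\qquad P'(dy|x)=\frac{P(dy|x)z(y)}{Pz(x)}.$$
The function $z$ is positive and bounded. By uniform convergence on $K_0$, $\inf_{K_0}z\to\infty$ as $\gamma\to0$. So we can fix $\gamma$ with $\|c^0\|_\infty\le\min\{\epsilon,1\}$. The total cost of $P'$ telescopes to $\mathbb E\log z(X_{T+1})-\log z(x_1)\le C$. This proves (a).

The function $U=1/z$ is bounded below and satisfies $P'U=e^{-c^0}U\le e^{-\gamma}U+C$. If $U(x)\le R$, then $P^j(K_0|x)$ is bounded below for some bounded $j$, with bounds depending only on $R$. For large $m$, it follows that $P^m(\cdot|x)$ dominates a fixed multiple of a distribution within $1/8$ of $\pi$. Also, $(P')^m(\cdot|x)$ dominates a fixed multiple of the restriction of $P^m(\cdot|x)$ to $K_0$. So Lemma 11 applies to $P'$ and $U$.

Define the measures
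$$\Phi_t(A)=\mathbb E^P\big[e^{-\sum_{i<t}c^0(X_i)}\mathbf 1_A(X_t)\big]=z(x_1)\,\mathbb E^{P'}[(U\mathbf 1_A)(X_t)].$$
Their masses lie in $[1/C,C]$, which proves (b) and gives $Z\ge1/C$. Lemma 11 gives $\|\Phi_t-\Phi_s\|_1\le C\rho^s$ for $t\ge s$.

From any state $x$ and over any horizon, the passive expectation of $\exp(-\sum c^0)$ is at most $z(x)(U(x)+C)\le C$. Hence $\mathbb M^0(X_t\in A)\le C\Phi_t(A)$. Finally, $\Phi_s(A)\le e^{2s}\psi(A)$ by the definition of $\psi$. So for all $s\ge1$ and $t\le T$,
$$\mathbb M^0(X_t\in A)\le C\big(\rho^s+e^{2s}\psi(A)\big).$$
Taking $s=\lceil\delta T/4\rceil$ proves (c). ∎

## References

- Y. Abbasi-Yadkori, P. Bartlett and V. Kanade. Tracking adversarial targets. *ICML*, 2014.
- N. Agarwal, E. Hazan and K. Singh. Logarithmic regret for online control. *NeurIPS*, 2019.
- K. Bhatia and K. Sridharan. Online learning with dynamics: a minimax perspective. arXiv:2012.01705, 2020.
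- A. Biswas and S. Pradhan. Ergodic risk-sensitive control of Markov processes on countable state space revisited. arXiv:2104.04825, 2021.
- G. Chandrasekaran and A. Tewari. Learning in online MDPs: is there a price for handling the communicating case? arXiv:2111.02024, 2021.
- E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.
- E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- G. Ferré, M. Rousset and G. Stoltz. More on the long time stability of Feynman–Kac semigroups. arXiv:1807.00390, 2018.
- D. Foster and M. Simchowitz. Logarithmic regret for adversarial online control. *ICML*, 2020.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- P. Guan, M. Raginsky and R. Willett. Online Markov decision processes with Kullback–Leibler control cost. *IEEE Transactions on Automatic Control*, 2014. arXiv:1401.3198.
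- M. Hairer and J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
- H. Kappen. Linear theory for control of nonlinear stochastic systems. *Physical Review Letters*, 2005.
- I. Kontoyiannis and S. Meyn. Spectral theory and limit theorems for geometrically ergodic Markov processes. *Annals of Applied Probability*, 2003.
- I. Kontoyiannis and S. Meyn. Large deviations asymptotics and the spectral theory of multiplicatively regular Markov processes. *Electronic Journal of Probability*, 2005.
- T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.
- G. Neu and V. Gómez. Fast rates for online learning in Linearly Solvable Markov Decision Processes. *COLT*, 2017. arXiv:1702.06341.
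- G. Neu, A. György, Cs. Szepesvári and A. Antos. Online Markov decision processes under bandit feedback. *IEEE Transactions on Automatic Control*, 2014.
- E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1978.
- D. Ornstein and L. Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. *Annals of Mathematical Statistics*, 1970.
- A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.
- O. Sarig. Phase transitions for countable Markov shifts. *Communications in Mathematical Physics*, 2001.
- E. Todorov. Linearly-solvable Markov decision problems. *NeurIPS*, 2006.
- N. Whiteley. Stability properties of some particle filters. *Annals of Applied Probability*, 2013.
- L. Wu. Essential spectral radius for Markov semigroups (I): discrete time case. *Probability Theory and Related Fields*, 2004.
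- Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
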